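# A Converse to the Wide Range No-Regret Theorem, and a Threshold for Stochastic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer (2003) showed that, for any distribution over alternatives, some strategy has no regret against almost every alternative. We ask when "almost every" can become "every". Let the alternatives read a stream of signals, and let nature choose signals and payoffs freely, reacting to past actions. Consider an analytic set of alternatives whose activeness functions ignore the current action and are paired with all the constant schemes. We prove that a strategy which, with probability one, has no regret against all of them exists if and only if a single distribution approximates each of them with a probability that decays subexponentially in the number of its own active periods.

We also settle the case of finite stochastic automata with real transition probabilities. One strategy has no regret against each automaton whose number of active periods grows faster than $\log\log n$. Unless some action is dominant, no strategy achieves this at any constant multiple of $\log\log n$.

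*Journal of Economic Literature* classification: C72, D81, D83

## 1. Introduction

A decision maker who reviews her track record may ask whether another course of action would have paid more. Lehrer (2003) described such a course by two objects. A *replacing scheme* says which action should have been played in place of the actual one. An *activeness function* says in which periods the comparison counts. The pair is an *alternative*, and regret is averaged over its active periods only, however rare they are. Lehrer proved that for every distribution over alternatives some strategy is free of regret against almost all of them.

The exceptional set in this theorem moves with the play. The theorem therefore promises nothing about a particular alternative unless it is an atom, and it secures a whole set of alternatives only when the set is countable. Many natural sets are uncountable. Lehrer points to one himself, the finite stochastic automata. How wide can the range be? Could a method unrelated to distributions go further?

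Our main result is that distributions are all one needs. Say that a distribution *reaches* an alternative if a random draw imitates it through its first $m$ active periods, up to a small fraction of errors, with probability $e^{-o(m)}$. A strategy that is almost surely regret free against a whole range exists exactly when one distribution reaches every member of the range.

The equivalence is proved for analytic ranges (in particular, Borel ones) whose activeness functions ignore the current action and are paired with all the constant schemes. Nature may react to past actions, and its choice of payoffs is not tied to the signals that the alternatives read. No growth rate of the number of active periods is assumed, and no uniformity over the range.

The difficulty lies in rare activity. An adviser who is always active and can be matched can also be predicted: let nature reward his advice. But a strategy may do well in the active periods of an alternative without revealing where these periods are. We show that any gambling rule that detects a bias on these periods, however slowly, can be turned into a rule that locates them. Running the latter on artificial noise produces the distribution.

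Our second result concerns stochastic automata. When no action is dominant, the qualification "almost every" cannot be removed from Lehrer's statement. It is needed only for automata that are very rarely active, and the threshold is $\log\log n$ active periods out of $n$.

Section 2 describes the model and Section 3 gives examples. Section 4 reviews earlier work. The theorems are stated in Section 5. Section 6 develops the main tool, and Section 7 contains the proofs. Section 8 discusses the hypotheses.

## 2. The Model

Let $A$ be a finite set of at least two actions, and let $X$ be a finite or countable set of signals. At period $t$ nature announces a signal $x_t$. Then, simultaneously, the decision maker chooses $a_t\in A$ and nature chooses a payoff vector $u_t\in[0,1]^A$. The decision maker receives $u_t(a_t)$, and both choices are observed. Each side may use the past and may randomize privately. We write $x^t=(x_1,\dots,x_t)$.

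*Lehrer's model* is the following special case. There is a finite state space $\Omega$, the payoff vector is $u_t=u(\omega_t,\cdot)$, the first signal is fixed, and $x_t=(\omega_{t-1},a_{t-1})$ for $t\ge2$.

**Definition.** An *alternative* is a pair $\alpha=(g,I)$ of functions of $(x^t,a)$. The replacing scheme $g$ takes values in $A$, and the activeness function $I$ takes values in $\{0,1\}$. The *move* $\alpha(x^t,a)$ is $g(x^t,a)$ if $I(x^t,a)=1$, and is the symbol $*$ otherwise.

The alternatives form a compact metrizable space in the product topology. A *range* is a subset of this space. The scheme that always prescribes $c$ is denoted $c^*$. Along a play put
$$G_t(\alpha)=I(x^t,a_t)\big[u_t(g(x^t,a_t))-u_t(a_t)\big],$$
$$R_n(\alpha)=\sum_{t\le n}G_t(\alpha),\qquad m_n(\alpha)=\sum_{t\le n}I(x^t,a_t).$$
The play is *regret free against* $\alpha$ if $m_n(\alpha)$ is bounded or $\limsup_n R_n(\alpha)/m_n(\alpha)\le0$.

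**Definition.** A range $S$ is *attainable* if the decision maker has a strategy such that, for every strategy of nature, with probability one the play is regret free against all the members of $S$ simultaneously.

Thus the alternative may be picked after the track record has been seen. For a countable range this is the same as treating each alternative separately.

Given sequences of signals and actions, let $d_n(\alpha,\beta)$ be the number of periods $t\le n$ in which $\alpha(x^t,a_t)\ne\beta(x^t,a_t)$.

**Definition.** A distribution $\mu$ over alternatives *reaches* $\alpha$ if, for all sequences of signals and actions along which $m_n(\alpha)\to\infty$, and for every $\delta>0$,
$$\ln\mu\{\beta:\ d_n(\alpha,\beta)\le\delta\, m_n(\alpha)\}=o(m_n(\alpha)).\tag{1}$$

This condition involves neither payoffs nor strategies.

**Definition.** A range $S$ is *Hannan-closed* if for every $(g,I)\in S$ the function $I$ does not depend on the current action, and $(c^*,I)\in S$ for all $c\in A$.

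In words, on every set of periods that she cares about, the decision maker wants at least to match the constant actions. The schemes $g$ may still depend on the current action.

## 3. Examples

When there is only one signal, an activeness function that ignores the action is a prespecified set of periods. For a family $\mathcal I$ of infinite subsets of $\mathbb N$, let $S(\mathcal I)=\{(c^*,I):c\in A,\ I\in\mathcal I\}$.

**Example 1.** A distribution reaches its atoms, so every countable range is reached by some distribution. At the other extreme, let $\mathcal I$ consist of all infinite sets. If nature rewards a uniformly drawn action in each period, then some action $c$ is rewarded infinitely often while another one is played. These periods form a member of $\mathcal I$, so $S(\mathcal I)$ is not attainable.

**Example 2.** Fix an infinite set $I_0$. Let $\mathcal I$ consist of the sets that differ from $I_0$ in $o(|I_0\cap[1,n]|)$ of the first $n$ periods. The added periods may lie anywhere. Still, the uniform distribution on the pairs $(c^*,I_0)$ reaches all of $S(\mathcal I)$. This is why (1) allows errors.

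**Example 3.** Let $n_1<n_2<\cdots$ be positive integers. For each $s\in[1,2]$ consider the schedule $I_s=\{\lfloor s\,n_k\rfloor:k\ge1\}$. We shall see that this uncountable family is attainable when $\ln n_k=o(k)$, and that it is not attainable when $n_k=4^k$.

**Example 4.** Let $X$ be finite. A *stochastic automaton* $\Theta$ has a finite set of states, an initial state $s_0$, and a real stochastic matrix $P_x$ for each signal. Each state carries a label, which is a map $A\to A\cup\{*\}$. At period $t$ the state $s_t$ is drawn from $P_{x_t}(s_{t-1},\cdot)$, and the move is the label of $s_t$ evaluated at $a_t$. Mixed moves are obtained by enlarging the set of states.

The automaton's lotteries are independent of the play. Performing them in advance turns $\Theta$ into a distribution $\nu_\Theta$ over alternatives.

## 4. Existing Related Results

### 4.1 Countable Ranges and Almost Every Alternative

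Hannan (1957), Fudenberg and Levine (1999) and Hart and Mas-Colell (2000) treat particular finite ranges. Their existence results are contained in the following one.

**Theorem (Lehrer, 2003).** *In Lehrer's model, for every distribution $\mu$ there is a strategy under which, for every sequence of states, the play is almost surely regret free against $\mu$-almost every alternative.*

Sandroni, Smorodinsky and Vohra (2003) prove a parallel result for calibration. Blum and Mansour (2007) give rates for finite ranges. Regret bounds in terms of the prior mass of a set of experts appear in Chernov and Vovk (2010) and in Koolen and van Erven (2015). All of these are sufficient conditions.

### 4.2 Characterizations When Every Period Counts

Suppose that regret is divided by the total number of periods and must vanish uniformly over a class of experts. Feasibility is then characterized by the Littlestone dimension and by sequential complexities (Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2015). Block, Dagan and Rakhlin (2021) relate these complexities to fractional covers, which are uniform, finite horizon relatives of (1). Lu (2024) lets the bound depend on the expert. Under this normalization an alternative that is active with frequency zero imposes no constraint.

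In probabilistic forecasting, conditions of subexponential weight go back to Lehrer and Smorodinsky (1996). Ryabko (2010) shows that a class of processes that can be predicted can be predicted by a mixture. Theorem 2 below is a completeness result in the same spirit.

### 4.3 Automata

Feder, Merhav and Gutman (1992) match all finite-state predictors in long-run average. Cifuentes et al. (2026) show that probabilistic automata predict no better than deterministic ones in this sense. Theorem 3(b) shows that activeness functions separate the two classes.

## 5. The Theorems

The first theorem is the direct half. Its proof combines known techniques.

**Theorem 1.** *For every distribution $\mu$ there is a strategy $f_\mu$ with the following property. For every strategy of nature, with probability one, the play is regret free against $\mu$-almost every alternative and against every alternative that $\mu$ reaches.*

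The second theorem is the main result. An action is *dominant* in a set of payoff vectors if it is optimal in each of them.

**Theorem 2.** *An analytic, Hannan-closed range $S$ is attainable if and only if some distribution reaches every member of $S$.*

*If all the schemes in $S$ are constant, the equivalence also holds when nature is confined to any given finite set of payoff vectors that has no dominant action.*

**Remark 1.** For these ranges the strategies $f_\mu$ form a complete class: whatever range some strategy attains, some $f_\mu$ attains too. By mixing distributions, a countable union of such attainable ranges is attainable.

For prespecified sets the criterion becomes a matter of counting. Let $I[m]$ be the set of the first $m$ elements of $I$, or all of $I$ if it has fewer. The distance between two finite sets is the size of their symmetric difference.

**Corollary.** *Let $\mathcal I$ be an analytic family of infinite sets. Then $S(\mathcal I)$ is attainable if and only if for every $\delta>0$ there are collections $\mathcal C_1,\mathcal C_2,\dots$ of finite sets such that*

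1. *$|\mathcal C_m|\le e^{\delta m}$ for every $m$;*
2. *for every $I\in\mathcal I$ and all sufficiently large $m$, the set $I[m]$ is within distance $\delta m$ of a member of $\mathcal C_m$.*

**Remark 2.** This settles Example 3. As $s$ varies, $I_s[m]$ takes at most $1+mn_m$ values, which is $e^{o(m)}$ when $\ln n_m=o(m)$.

Now let $n_k=4^k$ and $\delta=1/2$. If $I_s[m]$ and $I_{s'}[m]$ are within $m/2$ of the same set, their $k$-th elements agree for some $k\ge m/2$. Hence $|s-s'|\le2^{-m}$. The parameters served by $\mathcal C_m$ therefore have Lebesgue measure at most $e^{m/2}2^{-m}$. This tends to zero, so the criterion fails.

**Theorem 3.**

*(a) Let $X$ be finite. There is one strategy with the following property. For every stochastic automaton there is a constant $K$ such that, for every strategy of nature, almost surely*
$$R_n\le K\sqrt{m_n\big(\ln (m_n+1)+\ln\ln n\big)}\qquad\text{for all large }n.$$
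*In particular, the play is almost surely regret free against the automaton on the event $m_n/\ln\ln n\to\infty$.*

*(b) Consider Lehrer's model with a payoff function that has no dominant action. There is $\Delta>0$ with the following property. For every $K$ and every strategy there are a stochastic automaton and a fixed sequence of states such that, almost surely,*
$$m_n\ge K\ln\ln n\ \text{ for all large }n,\qquad \liminf_n R_n/m_n\ge\Delta.$$

In both parts the probability covers the play and the automaton's lotteries. In part (a) the activeness may depend on the current action.

## 6. The Law of Large Numbers for Many Selection Rules

A *selection rule* is a function from finite strings of signals to $\{0,1\}$. A *test* is a pair $(E,I)$ of selection rules with $E\le I$. Given the signals, write $E_t=E(x^t)$, $I_t=I(x^t)$ and $m_n=\sum_{t\le n}I_t$. A sequence $(x_1,\varepsilon_1,x_2,\varepsilon_2,\dots)$ with $\varepsilon_t\in\{-1,1\}$ *fails* the test if
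$$m_n\to\infty\qquad\text{and}\qquad\limsup_n\frac1{m_n}\sum_{t\le n}E_t\varepsilon_t>0.$$

A *signal policy* $\sigma$ chooses $x_t$ as a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let $P_\sigma$ be the law of the sequence when the signs are independent and fair. A family of tests is *sound* if, for every $\sigma$, with $P_\sigma$-probability one none of its tests is failed. Every countable family is sound. This section describes the structure of the analytic sound families.

We use the capacitability theorem of Maitra, Purves and Sudderth (1992). For the gambling house whose gambles are "choose a signal and toss a fair coin", it reads as follows.

**Proposition 1 (Maitra, Purves and Sudderth).** *For every analytic set $B\subseteq(X\times\{-1,1\})^{\mathbb N}$,*
$$\sup_\sigma P_\sigma(B)=\inf\Big\{\sup_\sigma P_\sigma(U):\ U\supseteq B,\ U\text{ open}\Big\}.$$

We also use the strong law for martingales in the following standard form. If the $\zeta_t$ are uniformly bounded martingale differences and the $c_t\in[0,1]$ are predictable, then almost surely, for every $\eta>0$,
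$$\Big|\sum_{t\le n}c_t\zeta_t\Big|\le\eta\sum_{t\le n}c_t^2+O(1).\tag{2}$$

**Proposition 2.** *For every sound analytic family of tests there is a distribution $\lambda$ over selection rules with the following property. For every test $(E,I)$ in the family, every sequence of signals with $m_n\to\infty$, and every $\delta>0$,*
$$\ln\lambda\Big\{J:\ \sum_{t\le n}|J_t-E_t|\le\delta m_n\Big\}=o(m_n).\tag{3}$$

Step 2 of the proof is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005). Planting a weak signal and then changing the measure is familiar from information-theoretic proofs of Sudakov's inequality.

**Proof.** *Step 1: a detector.* Let $B$ be the set of sequences that fail some test in the family. It is a projection of an analytic set, and so it is analytic. By Proposition 1 there are open sets $U_i\supseteq B$ with $\sup_\sigma P_\sigma(U_i)\le2^{-i}$, for $i\ge1$.

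For a finite history $h=(x_1,\varepsilon_1,\dots,x_t,\varepsilon_t)$, let $W_i(h)$ be the supremum, over continuation policies, of the probability of $U_i$ starting from $h$. Put $W=\sum_iW_i$. Then $W(\emptyset)\le1$, and for every $h$ and $x$,
$$W(h)\ge\tfrac12\big[W(h,x,1)+W(h,x,-1)\big].\tag{4}$$
In particular, $W$ is finite everywhere. Since the $U_i$ are open, $W$ tends to infinity along every sequence in $B$.

*Step 2: a tracker.* Let $h_t$ denote the history of length $t$, and put
$$s_t=\tfrac12\big[W(h_{t-1},x_t,1)-W(h_{t-1},x_t,-1)\big].$$
We define numbers $r_t\in[0,1]$ recursively, as functions of $(h_{t-1},x_t)$. Set
$$V_t^j=\prod_{i\le t}(1-2^{-j}r_i\varepsilon_i),\qquad V_t=\sum_{j\ge1}2^{-j}V_t^j,\qquad v_t=\sum_{j\ge1}4^{-j}V_{t-1}^j>0,$$
and let $r_t$ be the point of $[0,1]$ closest to $s_t/v_t$. Then $V_t-V_{t-1}=-v_tr_t\varepsilon_t$, and
$$(s_t-v_tr_t)(e-r_t)\le0\qquad\text{for every }e\in[0,1].\tag{5}$$
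The construction does not refer to any particular test.

*Step 3: the tracker locates a planted rule.* Fix $\gamma\in(0,1/2]$, a test $(E,I)$ in the family, and a sequence of signals with $m_n\to\infty$. Let $Q_E$ be the law of the signs under which $\varepsilon_t$ has conditional mean $\gamma(E_t-r_t)$.

By (4) and (5), the conditional expected increment of $W(h_t)+V_t$ is at most
$$\gamma(s_t-v_tr_t)(E_t-r_t)\le0.$$
This process is therefore a nonnegative supermartingale, and it is bounded $Q_E$-almost surely. We draw two conclusions, both valid almost surely. All sums are over $t\le n$.

First, $W$ is bounded, so the sequence is not in $B$, and $\sum E_t\varepsilon_t\le o(m_n)$. By (2),
$$\gamma\sum E_t(E_t-r_t)\le o(m_n).\tag{6}$$

Second, each $V^j$ is bounded. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $-\sum r_t\varepsilon_t\le2^{-j}\sum r_t^2+O(1)$ for every $j$. By (2), for every $\eta>0$,
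$$\gamma\sum r_t(r_t-E_t)\le\eta\sum r_t^2+O(1).\tag{7}$$

Let $D_n=\sum(E_t-r_t)^2$. Since $E\le I$, we have $\sum r_t^2\le2D_n+2m_n$. Adding (6) and (7) gives
$$\gamma D_n\le2\eta(D_n+m_n)+o(m_n).$$
As $\eta$ is arbitrary, $D_n=o(m_n)$.

Put $J_t=\mathbf 1\{r_t\ge1/2\}$. Then $|J_t-E_t|\le4(E_t-r_t)^2$. Consequently the event
$$F_n=\Big\{\sum|J_t-E_t|\le\delta m_n\Big\}$$
satisfies $Q_E(F_n)\to1$.

*Step 4: removing the planted rule.* Let $Q_0$ be the law under which $\varepsilon_t$ has conditional mean $-\gamma r_t$. The one-step probabilities of $Q_E$ and $Q_0$ coincide when $E_t=0$. When $E_t=1$ their ratio is at most $(1+\gamma)/(1-\gamma)$. Hence, for all large $n$,
$$Q_0(F_n)\ge\frac12\Big(\frac{1-\gamma}{1+\gamma}\Big)^{m_n}.\tag{8}$$

The law $Q_0$ can be simulated from the signals alone. Draw in advance one uniform random number for each period. Along any string of signals, use these numbers to generate the signs according to $Q_0$, and select period $t$ when $r_t\ge1/2$. This defines a random selection rule. Its law $\lambda_\gamma$ depends neither on the test nor on the sequence of signals, and the probability it gives to the set in (3) is $Q_0(F_n)$.

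Take $\lambda=\sum_{i\ge1}2^{-i}\lambda_{2^{-i}}$. Since $\gamma$ in (8) can be arbitrarily small, (3) follows. ∎

## 7. The Proofs of the Theorems

### 7.1 Proof of Theorem 1

We use a mixture over learning rates, as in Koolen and van Erven (2015), and the balance equation of Lehrer (2003) and Blum and Mansour (2007). For $j,m\ge1$ put
$$Z_n^{j,m}(\beta)=\prod_{t\le n}\Big(1+2^{-j}G_t(\beta)\mathbf 1\{m_{t-1}(\beta)<m\}\Big),\qquad Z_n=\sum_{j,m}\frac{2^{-j}}{m(m+1)}\int Z_n^{j,m}\,d\mu.$$
Then $Z_t-Z_{t-1}=\sum_bw_t(a_t,b)[u_t(b)-u_t(a_t)]$, where
$$w_t(a,b)=\sum_{j,m}\frac{4^{-j}}{m(m+1)}\int Z_{t-1}^{j,m}(\beta)\,\mathbf 1\{m_{t-1}(\beta)<m,\ \beta(x^t,a)=b\}\,d\mu.$$
These numbers are finite and nonnegative, and they are known before $a_t$ is chosen.

The strategy $f_\mu$ draws $a_t$ from a stationary distribution $p$ of the Markov chain with transition rates $w_t$, say the limit from the uniform start. Thus
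$$p(a)\sum_bw_t(a,b)=\sum_bp(b)w_t(b,a)\qquad\text{for every }a.$$
The expected increment of $Z$ is then zero for every $u_t$. So $Z$ is a nonnegative martingale, and it is almost surely bounded.

Given the play, let $B(m,z)$ be the set of alternatives that are active at least $m$ times and whose regret at the $m$-th active period is at least $z$.

**Lemma 1.** *Under $f_\mu$, almost surely there is $C<\infty$ such that*
$$\mu(B(m,z))\le Cm^3e^{-z^2/(8m)}\qquad\text{for all }m\ge1,\ z\ge1.$$

**Proof.** The set is empty if $z>m$. Otherwise choose $\eta=2^{-j}$ in the interval $(z/(4m),\,z/(2m)]$. For $\beta\in B(m,z)$ and all large $n$,
$$Z_n^{j,m}(\beta)\ge e^{\eta z-\eta^2m}\ge e^{z^2/(8m)}.$$
By Fatou's lemma,
$$\frac{\eta}{m(m+1)}\,\mu(B(m,z))\,e^{z^2/(8m)}\le\sup_nZ_n.$$
Finally, $1/\eta\le4m$. ∎

Fix a play on which the lemma holds. Taking $z=\delta m$ and applying the Borel–Cantelli lemma gives the assertion about $\mu$-almost every alternative.

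Now suppose that the play is not regret free against $\alpha$. Then, for some $\delta\in(0,1/4]$, we have $R_n(\alpha)\ge4\delta m$ for arbitrarily large values of $m=m_n(\alpha)$. Every $\beta$ with $d_n(\alpha,\beta)\le\delta m$ has $m_n(\beta)\le2m$ and $R_n(\beta)\ge2\delta m$. The set in (1) is therefore contained in $\bigcup_{m'\le2m}B(m',2\delta m)$. For large $m$ its measure is at most $C(2m)^4e^{-\delta^2m/4}$. Hence $\mu$ does not reach $\alpha$. ∎

### 7.2 Proof of Theorem 2 and of the Corollary

Sufficiency follows from Theorem 1. For necessity, suppose that a strategy $f$ attains $S$. The families of tests below are continuous images of $S$, and so they are analytic.

*Step 1: the tests $(I,I)$, for $(g,I)\in S$, form a sound family.* Let $\Omega$ be a finite set of payoff vectors, available to nature, that has no dominant action. When payoffs are unrestricted, take $\Omega=\{0,1\}^A$.

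There is a distribution $y$ with full support on $\Omega$ that has two best replies $b,b'$ whose payoffs differ somewhere on $\Omega$. Otherwise the payoff function of the best reply would be locally constant, hence constant, on the interior of the simplex, and some action would be dominant.

Choose a mixture $q$ of $b$ and $b'$ such that none of the functions $H_a(u)=u(q)-u(a)$, $a\in A$, vanishes identically on $\Omega$. All but finitely many mixtures will do. The means $\bar H_a=\mathbb E_yH_a$ are nonnegative.

Fix a signal policy $\sigma$. Nature draws the $u_t$ independently from $y$. After seeing $a_t=a$, it privately draws a sign $\varepsilon_t$ whose mean is
$$\frac{\kappa H_a(u_t)}{\mathbb E_yH_a^2}\quad\text{if }\bar H_a=0,\qquad\qquad0\quad\text{if }\bar H_a>0.$$
Here $\kappa>0$ is so small that these numbers lie in $[-1,1]$ and that $\kappa$ is below every positive $\bar H_a$. The signals are chosen by $\sigma$.

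Given the past and $a_t$, the sign $\varepsilon_t$ is fair, and
$$\mathbb E\big[H_{a_t}(u_t)\mid\text{past},a_t,\varepsilon_t\big]\ge\kappa\varepsilon_t.\tag{9}$$
The same process is therefore obtained by drawing all the fair signs first, and then drawing each $u_t$ from its conditional law given $(a_t,\varepsilon_t)$.

By Fubini's theorem, for almost every sequence of signs, the play is conditionally almost surely regret free against all of $S$. Fix such a sequence. It determines the signals. Fix any $(g,I)\in S$ with $m_n\to\infty$. Since $(b^*,I)$ and $(b'^*,I)$ belong to $S$, conditionally almost surely
$$\sum_{t\le n}I_tH_{a_t}(u_t)\le o(m_n).$$
By (9) and (2), the left side is conditionally almost surely at least $\kappa\sum_{t\le n}I_t\varepsilon_t-o(m_n)$. So the sequence does not fail the test $(I,I)$. This proves soundness.

Let $\lambda$ be the distribution that Proposition 2 provides for this family. If all the schemes in $S$ are constant, draw $J$ from $\lambda$ and, independently, $c$ uniformly from $A$. The law of $(c^*,J)$ reaches every member of $S$. This proves the second part of the theorem.

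*Step 2: the schemes.* Now let payoffs be unrestricted. For $a\ne b$ and $(g,I)\in S$ put
$$E^{ab}(x^t)=I(x^t)\,\mathbf 1\{g(x^t,a)=b\}.$$
We show that, for fixed $a$ and $b$, the tests $(E^{ab},I)$ form a sound family.

Fix $\sigma$ and $\eta\in(0,1/2)$. Nature draws fair signs, chooses the signals by $\sigma$, and sets
$$u_t(a)=\tfrac12+\eta,\qquad u_t(b)=\tfrac12(1+\varepsilon_t),\qquad u_t(c)=\tfrac12\ \text{ for }c\ne a,b.$$

Let $\zeta_t=\varepsilon_t\mathbf 1\{a_t=b\}$. For each rational $\theta>0$, the process
$$\int\exp\Big(\theta\sum_{t\le n}J_t\zeta_t-\theta^2\sum_{t\le n}J_t\Big)\,d\lambda(J)$$
is a nonnegative supermartingale, and so it is almost surely bounded. Restrict the integral to the rules that differ from $I$ in at most $\delta m_n$ of the first $n$ periods, and apply (3). This gives
$$\limsup_n\frac1{m_n}\sum_{t\le n}I_t\zeta_t\le\delta+\theta(1+\delta).$$
Thus, almost surely, $\sum_{t\le n}I_t\zeta_t\le o(m_n)$ for all $(g,I)\in S$ with $m_n\to\infty$ simultaneously.

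The regret against $(a^*,I)$ equals
$$\eta\sum_{t\le n}I_t\mathbf 1\{a_t\ne a\}-\tfrac12\sum_{t\le n}I_t\zeta_t,$$
and it is at most $o(m_n)$. So the decision maker plays $a$ in all but $o(m_n)$ of the active periods. It follows that
$$R_n(g,I)\ge\tfrac12\sum_{t\le n}E_t^{ab}\varepsilon_t-\eta m_n-o(m_n).$$
Hence, almost surely, $\limsup_n m_n^{-1}\sum_{t\le n}E_t^{ab}\varepsilon_t\le2\eta$ for all these alternatives. The law of the signals and signs is $P_\sigma$ whatever $\eta$ is. Letting $\eta\to0$ along a sequence proves soundness.

*Step 3: the distribution.* Let $\lambda^{ab}$ be the distributions given by Proposition 2 for the families of Step 2. Draw $J$ from $\lambda$ and each $J^{ab}$ from $\lambda^{ab}$, independently. Define an alternative $\beta$ that is active when $J=1$. It replaces $a$ by the first $b\neq a$ with $J^{ab}=1$, and leaves $a$ unchanged if there is no such $b$.

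In any period in which $J$ agrees with $I$ and every $J^{ab}$ agrees with $E^{ab}$, the moves of $\beta$ and $(g,I)$ coincide for all actions. Apply (3), with $\delta/|A|^2$ in place of $\delta$, to each of these independent draws. Multiplying the probabilities gives (1) for the law of $\beta$. ∎

**Proof of the Corollary.** Suppose that the collections exist; we may take them nonempty. Choose $\delta=1/k$ with probability $2^{-k}$, and $m$ with probability $1/(m(m+1))$. Then choose a member of the corresponding $\mathcal C_m$ and a constant scheme, both uniformly. This distribution reaches all of $S(\mathcal I)$, and Theorem 1 applies.

Conversely, suppose that $S(\mathcal I)$ is attainable, and let $\lambda$ be as in Step 1. Fix $\delta$ and $m$. Call a finite set $F$ *heavy* if
$$\lambda\{J:\ |J[m]\,\triangle\,F|\le\delta m/2\}\ge e^{-\delta m}.$$
Let $\mathcal C_m$ be a maximal collection of heavy sets whose mutual distances exceed $\delta m$. The corresponding events are disjoint, so $|\mathcal C_m|\le e^{\delta m}$. By maximality, every heavy set is within $\delta m$ of a member of $\mathcal C_m$.

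Let $n$ be the $m$-th element of $I\in\mathcal I$. If $J\cap[1,n]$ is within $\delta m/4$ of $I[m]$, then its size is within $\delta m/4$ of $m$. Hence $J[m]$ is within $\delta m/2$ of $I[m]$. By (3), $I[m]$ is heavy for all large $m$. ∎

### 7.3 Proof of Theorem 3(a)

The point is that, over $N$ periods, an automaton can magnify a change in its probabilities only by a power of $\ln N$. The next lemma is a form of the coin theorem for branching programs. The argument is that of Brody and Verbin (2010) and Steinberger (2013); see also Steinke, Vadhan and Wan (2017). We include it because we need it for arbitrary chains.

**Lemma 2.** *Let $s_0,\dots,s_N$ be a Markov chain, not necessarily homogeneous, in which $s_0$ is fixed and each $s_t$ takes at most $k$ values. Let $F=F(s_N)\in[0,1]$. Let $\xi_t=\xi_t(s_{t-1},s_t)\in[-1,1]$ satisfy $\mathbb E[\xi_t\mid s_{t-1}]=0$. Then, with $L=\lceil7\ln(N+1)\rceil$,*
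$$\Big|\mathbb E\Big[F\sum_t\xi_t\Big]\Big|\le2(2L)^{k-1}.$$

**Proof.** Let $\Lambda_k$ be the supremum of $\mathbb E[F\sum_t\xi_t]$ over all such systems with at most $N$ steps. Replacing $\xi$ by $-\xi$ shows that it bounds the absolute value too. Clearly $\Lambda_1=0$. Let $k\ge2$.

Write $P_t$ for the kernel of step $t$. Generate this step by tossing a fair sign $\varepsilon_t$ and then using the kernel $P_t(s,s')(1+\varepsilon_t\xi_t(s,s'))$. The law of the chain is unchanged, and $\mathbb E[F\xi_t]=\mathbb E[F\varepsilon_t]$. Represent the two kernels by random maps drawn in advance, and condition on these maps. It then suffices to bound $\mathbb E[F\sum_t\varepsilon_t]$ when $s_t=\phi_t^{\varepsilon_t}(s_{t-1})$, where the $\phi_t^{\pm}$ are fixed maps of a $k$-element set into itself.

Let $\psi_t(s)$ be the expectation of $F$ starting from $s$ at time $t$. Then
$$\mathbb E[F\varepsilon_t]=\tfrac12\,\mathbb E\big[\psi_t(\phi_t^+(s_{t-1}))-\psi_t(\phi_t^-(s_{t-1}))\big].$$
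Exchanging $\phi_t^+(s)$ and $\phi_t^-(s)$ changes neither $\psi$ nor the law of the chain. So we may assume that $\psi_t(\phi_t^+(s))\ge\psi_t(\phi_t^-(s))$ for all $s$ and $t$. If both maps of step $t$ are bijections, summing over $s$ shows that all these inequalities are equalities, and $\mathbb E[F\varepsilon_t]=0$. Let $T$ be the set of the remaining steps.

Declare each step of $T$ *free* independently with probability $1/2$, and reveal the signs of all the other steps. Then
$$\mathbb E\Big[F\sum_t\varepsilon_t\Big]=2\,\mathbb E\Big[F\sum_{t\text{ free}}\varepsilon_t\Big].$$
Call a step of $T$ a *bottleneck* if its sign is revealed and selects a non-injective map. These events are independent, and each has probability at least $1/4$. The probability that some $L$ consecutive members of $T$ contain no bottleneck is at most $N(3/4)^L\le1/N$. This case contributes at most $1$ to the last expectation.

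In the other case, condition on what has been revealed. The bottlenecks cut the steps into stretches, each with at most $L$ free signs. The final stretch contributes at most $L$. Observed at time $0$ and just after the bottlenecks, the chain takes at most $k-1$ values at each stage. For this shorter chain, replace $F$ by its conditional expectation given the last state. Take as $\xi$ the conditional expectation, given the two endpoints of a stretch, of the sum of its free signs divided by $L$. By the Markov property, the remaining stretches contribute at most $L\Lambda_{k-1}$.

Thus $\Lambda_k\le2(L\Lambda_{k-1}+L+1)$. Since $L\ge2$, this gives $\Lambda_k+2\le2L(\Lambda_{k-1}+2)$, and the lemma follows. ∎

**Lemma 3.** *Let $\Theta$ and $\Theta'$ have the same $k$ states, labels and initial state. Suppose that $|P'_x-P_x|\le\eta P_x$ entrywise for all $x$, where $0<\eta\le1/2$. Fix a play and $N\ge2$. Let $B$ be an event determined by the first $m$ active periods among $1,\dots,N$ and the automaton's states in these periods. Then*
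$$|\nu_\Theta(B)-\nu_{\Theta'}(B)|\le C_k\,\eta\,m\,(\ln N)^{k+1},$$
*where $C_k$ depends only on $k$.*

**Proof.** Put $P^\theta=P+\theta(P'-P)$ for $\theta\in[0,1]$. Let $\xi_t$ be the value of $(P'-P)/(2\eta P^\theta)$ at the $t$-th transition. Under $P^\theta$ it has conditional mean zero, and $|\xi_t|\le1$. The derivative in $\theta$ of the probability of $B$ is
$$2\eta\,\mathbb E_\theta\Big[\mathbf 1_B\sum_{t\le N}\xi_t\Big].$$

Let $\tau_0=0$, and let $\tau_i$ be the $i$-th active period, or $N$ if there is none by then. The terms with $t>\tau_m$ contribute zero.

For $1\le i\le m$, condition on the run up to $\tau_{i-1}$. By the Markov property, the probability of $B$ given the run up to $\tau_i$ is then a function $F(\tau_i,s_{\tau_i})$. Follow the chain up to $\tau_i$, and then send it to one of two new absorbing states, with probabilities $F$ and $1-F$. Set $\xi=0$ after $\tau_i$. This is a Markov chain with $k+2$ states and at most $N+1$ steps. By Lemma 2, the terms with $\tau_{i-1}<t\le\tau_i$ contribute at most a constant times $(\ln N)^{k+1}$ in absolute value.

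Sum over $i$ and integrate over $\theta$. ∎

We now define the strategy. There are countably many choices of a state set, labels and an initial state. Give each of them a positive weight. Then choose $\ell\ge1$ with probability $2^{-\ell}$, and choose the matrices uniformly among those whose entries are multiples of $2^{-\ell}$. Let $\mu$ be the resulting mixture of the distributions $\nu_\Theta$. The strategy is $f_\mu$.

Fix an automaton $\Theta$ with $k$ states. The constants $C_1,C_2,\ell_0$ below depend only on $\Theta$. Round the cumulative sums of each row down to multiples of $2^{-\ell}$. This gives an automaton $\Theta_\ell$ in which zero entries remain zero and every entry moves by at most $2^{-\ell}$. For $\ell\ge\ell_0$, Lemma 3 applies with $\eta$ proportional to $2^{-\ell}$. The weight of $\Theta_\ell$ in the mixture is at least $e^{-O(\ell)}$.

Fix a play on which Lemma 1 holds. For $m,i\ge1$, let $B_{m,i}$ be the event that the $m$-th active period occurs by time $2^{2^i}$ and that the regret at this period is at least $K\sqrt{m(\ln m+i)}$. Take
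$$\ell=\ell_0+\lceil3\log_2m\rceil+(k+2)i.$$
Lemma 3 and then Lemma 1 give
$$\begin{aligned}\nu_\Theta(B_{m,i})&\le C_1m^{-2}2^{-i}+\nu_{\Theta_\ell}(B_{m,i})\\&\le C_1m^{-2}2^{-i}+e^{C_2(\ln m+i)}\,\mu(B_{m,i})\\&\le C_1m^{-2}2^{-i}+Cm^3e^{(C_2-K^2/8)(\ln m+i)}.\end{aligned}$$
If $K^2/8\ge C_2+5$, this is summable over $(m,i)$. So $\nu_\Theta$-almost surely only finitely many of the events $B_{m,i}$ occur.

At time $n$, if $m_n\ge1$, take $m=m_n$ and the least $i\ge1$ with $2^{2^i}\ge n$. Then $i\to\infty$ and $i=O(\ln\ln n)$. Hence $B_{m,i}$ does not occur when $n$ is large, and the asserted bound follows after enlarging $K$. If $m_n=0$, then $R_n=0$. ∎

### 7.4 Proof of Theorem 3(b)

The function $v(y)=\max_au(y,a)$ is convex on the distributions over $\Omega$. It is not affine, since no action is dominant. So there are $y^0,y^1$ with
$$\Delta:=\tfrac12\big[v(y^0)+v(y^1)\big]-v\big(\tfrac12(y^0+y^1)\big)>0.$$
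Let $b^0,b^1$ be best replies to $y^0,y^1$.

Draw independent fair bits $z_1,z_2,\dots$, and put
$$\theta=1+3\sum_{i\ge1}z_i4^{-i},\qquad\theta_j=1+3\sum_{i<j}z_i4^{-i}+2\cdot4^{-j}.$$
If $z_j=0$ then $\theta\le\theta_j-4^{-j}$. If $z_j=1$ then $\theta\ge\theta_j+4^{-j}$. The automaton has a coin that shows heads with probability $p=2^{-\theta}$. Nature will enable it to read the bits $z_j$ one at a time.

Three fixed pairs of states encode the commands *toss*, *end of trial* and *query*. Let $r_j=j4^j$ and $T_j=2^{r_j\theta_j}$. Both are integers, and they do not depend on $z_j,z_{j+1},\dots$. Stage $j$ has three parts:

1. There are $T_j$ trials, each consisting of $r_j$ toss commands and an end command.
2. A query command follows.
3. In one further period the state is drawn from $y^{z_j}$.

The automaton remembers whether all the tosses of the current trial were heads, and whether some completed trial of the current stage consisted of heads only. It is active only in the last period of the stage. There it prescribes $b^0$ if there was such a trial, and $b^1$ otherwise. This requires finitely many states.

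If $z_j=0$ then $T_jp^{r_j}\ge2^j$. If $z_j=1$ then $T_jp^{r_j}\le2^{-j}$. In either case the automaton prescribes $b^{z_j}$ except with probability at most $2^{-j}$. Almost surely it errs only finitely often.

The decision maker's action in the last period of stage $j$, together with everything that precedes it in the play, is independent of $z_j$. The conditional expected gain from replacing this action by $b^{z_j}$ is therefore at least $\Delta$. By (2), $\liminf_nR_n/m_n\ge\Delta$ almost surely.

To obtain a given constant $K$, use $M\ge4K$ independent sequences of bits and $M$ coins. Round $j$ consists of stage $j$ for each coin in turn. The automaton needs only an additional counter modulo $M$, and the preceding argument is unchanged.

Since $T_j\le4^{r_j}$, round $j$ ends before period $2^{16^j}$ when $j$ is large. If $n$ lies in round $j+1$, then $\ln\ln n\le3(j+1)$ and $m_n\ge Mj$. Hence $m_n\ge K\ln\ln n$ for all large $n$.

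The bits and the states were drawn independently of the decision maker's lotteries. By Fubini's theorem, some realization of them gives an automaton and a fixed sequence of states with the required properties. ∎

## 8. Final Remarks

### 8.1 The Hypotheses of Theorem 2

Some closure condition is necessary. Fix $c$, and consider all the pairs $(c^*,I)$ with $I$ a prespecified set. Always playing $c$ attains this range. No distribution reaches all of it, since otherwise the unattainable range of Example 1 could be reached as well.

It also matters that the signals do not determine the payoffs. Suppose that, in Lehrer's model, the decision maker guesses a state in $\{0,1\}$. Consider all the alternatives that are inactive forever once state $0$ has occurred. Always guessing $1$ is regret free against them. Yet along the constant sequence of ones every set of periods is the active set of one of them, so no distribution reaches them all. Theorems 1 and 3 apply to Lehrer's model as it stands. The converse describes the ranges that can be secured whatever payoffs accompany the signals.

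### 8.2 One Alternative at a Time

Attainability asks for one null set that serves the whole range. If the null set may depend on the alternative, more ranges qualify.

To see this, let the $k$-th group of periods consist of $4^k$ blocks of length $k$. Let $\mathcal I$ be the family of sets that consist of exactly one block from each group. A strategy that restarts a no-regret procedure in every block is almost surely regret free against each single member of $S(\mathcal I)$.

Suppose, however, that there are two actions and that nature rewards one of them at random. Almost surely every late group contains a block in which the decision maker earns nothing. Choosing these blocks gives a member of $\mathcal I$ on which she has regret, so $S(\mathcal I)$ is not attainable.

Theorem 2 thus does not extend to the weaker notion, and we leave its characterization open. We also leave open the converse for activeness functions that depend on the current action.
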